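# Null Steps in the Bundle Interior Proximal Method: A Polynomial Oracle Bound and a Log-Squared Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many null steps the bundle interior proximal method must make when its models are restricted only by the usual conditions: they lie below the objective and, after a null step, above the last cut and the aggregate cut. The kernel is strongly convex, the oracle is exact, and the stepsize is fixed during null steps. Let $p$ be the dimension and $\kappa$ the scaled ratio of the squared Lipschitz constant to the proximal gap. First we construct models with three affine pieces for which, for a fixed descent parameter, the number of consecutive null steps is at most $\ln^2\kappa$ times a polynomial in $p$. Then we prove that, for $p\ge3$ and large $\kappa$, there is a function on which every choice of models based on the oracle's answers needs at least a constant times $p\ln^2\kappa$ null steps. Both results also hold for the classical proximal bundle method. Only oracle calls are counted, and the best power of $p$ is left open.

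## 1. Introduction

We are concerned with the problem

$$(\mathrm P)\qquad \text{minimize } f(x)\quad\text{subject to } x\in\mathbb R^p_+,$$

where $f:\mathbb R^p\to\mathbb R$ is convex and is known through an oracle returning $f(y)$ and one subgradient $s(y)$. Auslender, Teboulle and Ben-Tiba [2] solve (P) by proximal steps based on the distance-like function

$$d_\varphi(y,x)=\sum_{j=1}^p x_j^2\,\varphi(y_j/x_j),$$

which keeps the iterates positive. Nguyen Thi Thu Van, Nguyen and Strodiot [14] made these steps implementable by replacing $f$ with a model, which is improved by null steps until a descent test is passed. As in Correa and Lemaréchal [3], the models are not prescribed. They only have to lie below $f$ and, after a null step, above the last cut and the aggregate cut. Convergence is proved in [14] for all such models, without a rate, and few null steps are observed in the experiments. Our aim is to determine how few null steps these conditions permit in the worst case.

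Let $x$ be the current center and $\lambda$ the stepsize. Let $M$ be a Lipschitz constant of $f$ and $\nu>0$ a lower bound on $\varphi''$. Set

$$\Delta=f(x)-\min_y\{f(y)+\lambda^{-1}d_\varphi(y,x)\},\qquad \kappa=\frac{\lambda M^2}{\nu\Delta}. \tag{1}$$

For the quadratic distance, the standard analysis gives $O(\kappa)$ consecutive null steps; see Kiwiel [9], Du and Ruszczyński [5], Díaz and Grimmer [4], and also [10, 11]. Linear convergence has been established for special objectives, such as Lovász extensions (Zhou, Gupta and Udell [17]) and piecewise smooth functions (Lin and Zhang [12]).

Methods of centers are polynomial in the dimension for general convex functions [13, 16]; see also the survey [6]. However, they place their trial points freely, and a bundle method cannot. Its trial point must be the proximal point of an affine minorant of $f$, the values of its subproblems must increase, and it must respect the last cut. It is therefore not clear whether any admissible choice of models is polynomial.

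We show that one is, and we find the optimal dependence on $\kappa$. Fix the descent parameter and assume $\Delta>0$.

- There is a choice of models for which the number of consecutive null steps is $O\big(p^{7/2}\ln(p\kappa)\,(p+\ln\kappa)\big)$ (Theorem 3.7). The constant depends neither on the kernel nor on the distance of $x$ to the boundary. The subproblem and the descent test of [14] are unchanged.
- For $p\ge3$ and large $\kappa$, there is a function on which every admissible choice of models based on the oracle's answers makes at least a constant times $p\ln^2\kappa$ null steps (Theorem 4.1 and Corollary 4.2).

In each fixed dimension $p\ge3$, the best possible order is thus exactly $\ln^2\kappa$. With the quadratic distance, the center of gravity method solves the proximal problem to accuracy $\Delta/2$ in $O(p\ln\kappa)$ calls [13]. So the bundle conditions cost exactly one more logarithm.

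The idea is to keep the model deliberately below the maximum of the known cuts. The room between the two allows the trial point to be moved to the center of an ellipsoid, and each cut made there enlarges the room. It can be lost, but only a logarithmic number of times. Our example shows that these losses cannot be avoided.

Several tools come from earlier work. Lemma 3.2 adapts the inscribed ellipsoid argument of Tarasov, Khachiyan and Erlikh [16, 8], and the potential built on it is in the spirit of Karmarkar [7]. Lemma 3.4 is a discounted form of the elliptical potential argument [1, 15]. The use of one coordinate per oracle call in Section 4 goes back to Nemirovski and Yudin [13].

Section 2 recalls the method. In Section 3 we construct the models and prove the upper bound. Section 4 contains the lower bound and some open questions.

## 2. Bundle Interior Proximal Method

The kernel $\varphi$ is a closed convex function with $\operatorname{dom}\varphi\subseteq[0,+\infty)$ such that

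(i) $\varphi$ is twice continuously differentiable on $(0,+\infty)$, and $\varphi''\ge\nu>0$;

(ii) $\varphi(1)=\varphi'(1)=0$ and $\varphi'(t)\to-\infty$ as $t\to0^+$.

This includes all the kernels $\varphi(t)=\mu h(t)+\frac\nu2(t-1)^2$ used in [14]. Theorems 3.7 and 4.1 also hold, with the same proofs, for the classical method on $\mathbb R^p$. There $d_\varphi(y,x)$ is replaced by $\frac\nu2\|y-x\|^2$ and $\varphi''(1)$ by $\nu$.

**Bundle Interior Proximal Algorithm**

Fix $\sigma\in(0,1)$, stepsizes $\lambda_k>0$ and a point $x^0>0$. Call the oracle at $y^0=x^0$, and put $k=0$, $i=1$.

**Step 1.** Select a convex model $\widehat f^i:\mathbb R^p\to\mathbb R$. Compute the minimizer $y^i$ of $\widehat f^i+\psi$, where $\psi=\lambda_k^{-1}d_\varphi(\cdot,x^k)$.

**Step 2.** Call the oracle at $y^i$. If
$$f(x^k)-f(y^i)\ge\sigma\,[f(x^k)-\widehat f^i(y^i)],$$
the step is *serious*: put $x^{k+1}=y^i$ and replace $k$ by $k+1$. Otherwise the step is *null*.

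**Step 3.** Replace $i$ by $i+1$ and return to Step 1.

By (i) and (ii), $y^i$ exists, is unique and is positive. From now on we consider the iterations made from a single center $x=x^k$. We write $\lambda=\lambda_k$ and renumber the iterations so that $y^0=x$. The cuts, their maximum and the aggregate cut are

$$c^i(y)=f(y^i)+\langle s(y^i),y-y^i\rangle,\qquad F^i=\max_{0\le j\le i}c^j,$$

$$l^i(y)=\widehat f^i(y^i)-\langle\nabla\psi(y^i),y-y^i\rangle .$$

Optimality of $y^i$ gives $l^i\le\widehat f^i$. The conditions of [3, 14] are

**(A1)** $\widehat f^i\le f$ for all $i$;

**(A2)** if step $i$ is null, then $\widehat f^{i+1}\ge\max\{l^i,c^i\}$.

We shall also use the following condition, which implies (A1).

**(A3)** $\widehat f^{i+1}\le F^i$ for all $i\ge0$.

At the first center, (A3) is necessary for any method that guarantees (A1) and learns $f$ only from the oracle. Indeed, $F^i$ is itself a convex function compatible with all the answers received.

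We put $\tau=1-\sigma$ and

$$m_i=l^i(y^i)+\psi(y^i),\qquad G_i=f(x)-m_i,$$

$$D(y,z)=\psi(y)-\psi(z)-\langle\nabla\psi(z),y-z\rangle .$$

**Lemma 2.1.** *Under* (A1) *and* (A2)*, we have $G_i\ge\Delta\ge0$ and*

$$l^i(y)+\psi(y)=m_i+D(y,y^i)\quad\text{for all } y. \tag{2}$$

*If step $i$ is null, then $m_{i+1}\ge m_i$ and*

$$c^i(y^i)-l^i(y^i)>\tau G_i. \tag{3}$$

**Proof.** Identity (2) follows from the definitions. It gives $m_i=\min(l^i+\psi)$, so $G_i\ge\Delta$ by (A1) and $m_{i+1}\ge m_i$ by (A2). Also $\Delta\ge0$ because $\psi(x)=0$. Failure of the descent test means that
$$f(y^i)-l^i(y^i)>\tau\,[f(x)-l^i(y^i)]=\tau\,[G_i+\psi(y^i)].$$
Since $\psi\ge0$, this implies (3). □

## 3. A Polynomial Choice of the Models

At each center we start with $\widehat f^1=c^0$. If $s(x)=0$, the first step is serious, so suppose that $s(x)\ne0$. We move the origin to $x$ and subtract $f(x)$ from $f$. We then measure lengths in units of $\lambda\|s(x)\|/\nu$ and values in units of $\lambda\|s(x)\|^2/\nu$. After this change of variables,

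$$x=0,\qquad f(0)=\psi(0)=0,\qquad \|s(0)\|=1,\qquad D(y,z)\ge\tfrac12\|y-z\|^2,$$

and $G_i=-m_i$. Let $M\ge1$ bound the norms of the subgradients returned by the oracle. It then also bounds the slope of every affine minorant of $F^i$.

**Lemma 3.1.** *Suppose that $\widehat f^1=c^0$ and that* (A2) *and* (A3) *hold. Then $G_i\le\frac12$, $\|y^i\|\le1$ and $-\frac12\le l^i(0)\le0$. If step $i$ is null, then*

$$m_{i+1}-m_i\ge\frac{\tau^2G_i^2}{32M^2}. \tag{4}$$

**Proof.** We have $m_i\ge m_1\ge\min_y(-\|y\|+\frac12\|y\|^2)=-\frac12$. By (2), $0\ge l^i(0)\ge m_i+\frac12\|y^i\|^2$. This proves the first three bounds. Next, (2) gives
$$m_{i+1}-m_i=D(y^{i+1},y^i)+(\widehat f^{i+1}-l^i)(y^{i+1}),$$
where both terms are nonnegative. If $\|y^{i+1}-y^i\|\ge\tau G_i/(4M)$, the first term yields (4). Otherwise the second is at least $(c^i-l^i)(y^{i+1})\ge\tau G_i/2$, by (3). □

In particular, a finite $M$ exists for every convex $f:\mathbb R^p\to\mathbb R$. Inequality (4) is the source of the usual bound $O(\kappa/\tau^2)$, which therefore remains valid for the models below.

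To define these models, we fix the constants

$$n=p+1,\qquad R=10\sqrt n,\qquad \beta=\frac1{512\,n},\qquad \eta=\frac{\tau\beta}{800\sqrt n}.$$

Let $\Pi(y,t)=y$ be the projection of $\mathbb R^n$ onto $\mathbb R^p$, and let $\mathbb B$ be the unit ball of $\mathbb R^n$. Let $F$ be a maximum of finitely many affine functions. We denote by $\mathcal E(F)$ the set of triples $(y,t,A)$, with $A$ symmetric positive semidefinite of order $n$, such that

$$(y,t)+A\mathbb B\subseteq\operatorname{epi}F\qquad\text{and}\qquad\|\Pi A\|\le R .$$

The inclusion means that $\|A(-\nabla c,1)\|\le t-c(y)$ for each affine piece $c$ of $F$. Hence $\mathcal E(F)$ is closed and convex. With $V(A)=(\det A)^{1/(2n)}$ and $\theta\ge0$, we define

$$S_\theta(y)=\min\{\,t-\theta V(A):\ (y,t,A)\in\mathcal E(F)\,\}. \tag{5}$$

**Lemma 3.2.**

*(1) On $\mathcal E(F)$ we have $V(A)\le\sqrt R\,(t-F(y))^{1/(2n)}$. The minimum in* (5) *is attained, $S_\theta$ is convex, and $S_\theta\le F$.*

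*(2) Let $(y,t,A)$ attain the minimum in* (5)*, and let $a$ be an affine minorant of $S_\theta$ with $a(y)=S_\theta(y)$. Put $r=t-a(y)$. Then $a\le F-r/2$.*

*(3) Suppose in addition that $\|y\|\le2$, and let $c$ be an affine function with $c(y)\ge t$. Then every $(y',t',A')\in\mathcal E(\max\{F,c\})$ with $\|y'\|\le2$ satisfies*
$$t'-a(y')\ge(1+8\beta)\,\theta V(A').$$

**Proof.** (1) Suppose that $Q=A^2$ is invertible and put $h=((Q^{-1})_{nn})^{-1/2}$. The point $(y,t-h)$ lies in the ellipsoid, so $h\le t-F(y)$. Moreover $\det Q=h^2\det(\Pi Q\Pi^T)\le h^2R^{2p}$. This gives the bound on $V$.

For fixed $y$, the objective in (5) therefore tends to $+\infty$ with $t$, and the constraints bound $A$ when $t$ is bounded. So the minimum is attained. By Minkowski's determinant inequality $V^2$ is concave. Hence $V$ is concave and $S_\theta$ is convex. The choice $A=0$ gives $S_\theta\le F$.

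(2) Assertions (2) and (3) are immediate for $\theta=0$, so let $\theta>0$. Taking for $A$ a small multiple $\varepsilon I$, with $t=F(y)+O(\varepsilon)$ and $V(A)=\sqrt\varepsilon$, shows that $S_\theta(y)<F(y)$. Hence $r=\theta V(A)>0$. Since $a\le S_\theta$,

$$t'-a(y')\ge\theta V(A')\qquad\text{for all }(y',t',A')\in\mathcal E(F). \tag{6}$$

Given such a triple, put $r'=t'-a(y')$ and $z=(V(A')/V(A))^{1/2}$. We apply (6) to convex combinations of the two triples and use the concavity of $V^2$:
$$(1-\varepsilon)r+\varepsilon r'\ge r\,(1-\varepsilon+\varepsilon z^4)^{1/2},\qquad 0\le\varepsilon\le1 .$$
Differentiating at $\varepsilon=0$, we obtain

$$r'\ge r\,(1+z^4)/2. \tag{7}$$

The choice $A'=0$, $t'=F(y')$ proves (2).

(3) We may assume that $V(A')>0$. The proof has two steps.

*(i) There is a large ellipsoid centered at the midpoint.* Put $Q=A^2$, $Q'=A'^2$ and $v=(y'-y,t'-t)$. Write $Q=XX^T$ and $Q'=X\Sigma^2X^T$, with $\Sigma$ diagonal and positive. Let $\bar c$ be any piece of $F$, and put $u=(-\nabla\bar c,1)$, $b=t-\bar c(y)$ and $b'=t'-\bar c(y')$. Then
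$$\|X^Tu\|\le b,\qquad\|\Sigma X^Tu\|\le b',\qquad\langle u,v\rangle=b'-b .$$
We construct a matrix $\bar Q$, independent of $\bar c$, such that

$$u^T\bar Qu\le\Big(\frac{b+b'}2\Big)^2,\qquad \det\bar Q\ge\frac98\det A\det A',\qquad \bar Q\preceq\frac{Q+Q'}2+\frac{vv^T}4. \tag{8}$$

If some diagonal entry of $\Sigma$ is at most $1/2$, take $\bar Q=\frac14X(I+\Sigma)^2X^T$. The first relation in (8) is the triangle inequality. The second holds because $(1+s)^2/(4s)$ is at least $1$ for $s>0$, and at least $9/8$ for $0<s\le1/2$.

Otherwise take $\bar Q=X\Sigma X^T+\frac14vv^T$. The first relation follows from $u^T\bar Qu\le bb'+(b'-b)^2/4$. For $u_0=(-\nabla c,1)$ we have $\langle u_0,v\rangle\ge t'-c(y')\ge\|A'u_0\|$, and so $v^TQ'^{-1}v\ge1$. As $X\Sigma X^T\preceq2Q'$, it follows that
$$\det\bar Q=\det A\det A'\,\big(1+\tfrac14v^T(X\Sigma X^T)^{-1}v\big)\ge\tfrac98\det A\det A'.$$

The third relation in (8) is clear in both cases. Since $\|y'-y\|\le4$, it gives $\Pi\bar Q\Pi^T\preceq(R^2+4)I$. Hence the midpoint of $(y,t)$ and $(y',t')$, together with $\bar A=(1+4/R^2)^{-1/2}\bar Q^{1/2}$, belongs to $\mathcal E(F)$. Because $\frac98(1+4/R^2)^{-n}\ge\frac98e^{-1/25}\ge e^{1/16}$, we have
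$$V(\bar A)\ge e^{1/(64n)}\sqrt{V(A)V(A')}\ge(1+8\beta)\,z\,V(A).$$

*(ii) Conclusion.* Applying (6) to this triple gives $r+r'\ge2(1+8\beta)rz$. Put $E=r'/(rz^2)-1$; we have to show that $E\ge8\beta$. The last inequality and (7) give, respectively,
$$Ez^2\ge16\beta z-(z-1)^2,\qquad Ez^2\ge\tfrac12(z^2-1)^2\ge2z(z-1)^2 .$$
Together they yield $E(2z+1)\ge32\beta$, which settles the case $z\le3/2$. For $z>3/2$, the second gives $E\ge1/3$. □

We can now state how the models are chosen. For a null step $i$, let

$$\theta_i=\inf\Big\{\frac{t-l^i(y)}{V(A)}:\ (y,t,A)\in\mathcal E(F^i),\ \|y\|\le2,\ V(A)>0\Big\},$$

and let $S^i$ be the function (5) with $F=F^i$ and $\theta=\theta_i$. When $l^i\le F^i$, we have $\theta_i\ge0$ and $S^i\ge l^i$ on the ball of radius $2$. The number $\theta_i$ measures the room between the aggregate cut and $F^i$.

**Model Selection Rule**

Take $\widehat f^1=c^0$. After a null step $i$, proceed as follows.

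**Step A.** Check the two inequalities

$$\min\,(F^i+\psi)\ge m_i+\eta G_i, \tag{9}$$

$$\min\,\big(\beta c^i+(1-\beta)F^i+\psi\big)\ge m_i. \tag{10}$$

If at least one holds, call $i$ a *restart* and put $b=g=F^i$. Otherwise call $i$ a *centering index* and put
$$b=\max\{l^i,c^i\},\qquad g=\tfrac12b+\tfrac12\max\{b,S^i\}.$$

**Step B.** Compute the minimizer $y^+$ of $g+\psi$, and set
$$l^+(y)=b(y^+)-\langle\nabla\psi(y^+),y-y^+\rangle,\qquad \widehat f^{i+1}=\max\{l^i,c^i,l^+\}.$$

The rule makes no oracle call and does not use $M$ or $\Delta$. By induction, $\max\{l^i,c^i\}\le b\le g\le F^i$. Since $-\nabla\psi(y^+)\in\partial g(y^+)$, we have $l^+\le g$. Hence (A1), (A2) and (A3) hold. Moreover $\widehat f^{i+1}(y^+)=l^+(y^+)$, so that $y^{i+1}=y^+$ and $l^{i+1}=l^+$.

Put
$$e_i=F^{i-1}(y^i)-l^i(y^i)\ge0 .$$
We have $e_1=0$, and $e_{i+1}=0$ after a restart $i$.

**Lemma 3.3.** *Let $i$ be a centering index. Then*

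$$l^{i+1}\le\tfrac14l^i+\tfrac34F^i,\qquad e_{i+1}\le16\eta\,G_{i+1}. \tag{11}$$

*If step $i+1$ is null, then*

$$\theta_{i+1}\ge\max\Big\{(1+\beta)\theta_i,\ \frac{e_{i+1}}{8\sqrt R}\Big\}. \tag{12}$$

**Proof.**

**a.** *Decomposition of $l^{i+1}$.* By Lemma 3.1, $\|y^+\|\le1$. So $\max\{b,S^i\}=\max\{c^i,S^i\}$ near $y^+$. The rules for subdifferentials of sums and maxima give

$$l^{i+1}=\alpha_1l^i+\alpha_2c^i+\alpha_3a-\xi,\qquad \xi=g(y^+)-b(y^+)\ge0. \tag{13}$$

Here $a$ is an affine minorant of $S^i$ that is exact at $y^+$. The weights are nonnegative and sum to $1$, with $\alpha_1,\alpha_3\le\frac12$. If $\alpha_3>0$, then $S^i(y^+)\ge b(y^+)$.

If $\alpha_2\ge\beta$, then $l^{i+1}\le\beta c^i+(1-\beta)F^i$. Since $m_{i+1}\ge m_i$, inequality (10) would hold. Therefore $\alpha_2<\beta$ and $\alpha_1,\alpha_3\ge\frac14$. This proves the first part of (11), and it shows that $S^i(y^+)=b(y^+)+2\xi$.

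**b.** *The height of the ellipsoid.* Let $(y^+,t,A)$ attain the minimum defining $S^i(y^+)$. Put $r=t-S^i(y^+)$ and $\rho=\xi+r/8$. By (13) and Lemma 3.2(2),

$$l^{i+1}+\rho\le F^i. \tag{14}$$

As (9) fails, $m_{i+1}+\rho<m_i+\eta G_i$. Hence $\rho\le\eta G_i$ and $G_{i+1}\ge G_i/2$. Since $t\ge F^i(y^+)$, we obtain

$$e_{i+1}\le t-l^{i+1}(y^+)=2\xi+r\le8\rho\le16\eta\,G_{i+1}. \tag{15}$$

**c.** *Proof of* (12). Let $(y',t',A')\in\mathcal E(F^{i+1})$ with $\|y'\|\le2$. This triple also lies in $\mathcal E(F^i)$. By (14), the bound $\rho\le1$ and Lemma 3.2(1),
$$t'-l^{i+1}(y')\ge\rho\,(1+t'-F^i(y'))\ge\rho\,V(A')/\sqrt R .$$
With (15), this gives the second bound in (12).

Since $16\eta\le\tau$, relations (3) and (15) give $c^{i+1}(y^+)\ge t$. So Lemma 3.2(3) applies, and (13) yields
$$t'-l^{i+1}(y')\ge\big(\alpha_1+(1+8\beta)\alpha_3\big)\theta_iV(A')\ge(1-\beta+2\beta)\,\theta_iV(A').$$
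This is the first bound in (12). □

After a restart, $\theta_i$ may vanish. The next lemma will show both that it soon becomes positive again and that restarts are rare.

**Lemma 3.4.** *Let $u_j,w_j\in\mathbb R^q$, $1\le j\le N$, satisfy $\|w_j\|\le2$, $\|u_j\|\le\Lambda$ and $\langle u_j,w_j\rangle\ge1$, where $\Lambda\ge1$. Put*
$$\zeta=1-\frac1{2q},\qquad E_j=\Big(\sum_{k>j}\zeta^{k-j}\langle u_j,w_k\rangle^2\Big)^{1/2}.$$

*(1) We have $N\le6\sum_jE_j+q\log_2(12\Lambda)$.*

*(2) If $N=2q$, then $|\langle u_j,w_k\rangle|\ge1/(12\Lambda\sqrt{2q})$ for some $j<k$.*

**Proof.** Let $\gamma>0$, and let $N_\gamma$ be the number of indices with $E_j\le\gamma$. For $0\le j\le N$, define
$$H_j=(\gamma/\Lambda)^2I+\sum_{k>j}\zeta^{k-j}w_kw_k^T .$$
Then $H_{j-1}\succeq\zeta(H_j+w_jw_j^T)$ and $\zeta^q\ge\frac12$. By the Cauchy–Schwarz inequality, $w_j^TH_j^{-1}w_j\ge1/(u_j^TH_ju_j)$. Hence
$$\det H_{j-1}\ge\frac12\Big(1+\frac1{\gamma^2+E_j^2}\Big)\det H_j .$$
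Also $\operatorname{tr}H_0\le q(\gamma/\Lambda)^2+8q$. Multiplying over $j$ and bounding $\det H_0$ by means of the trace, we get

$$(2\gamma^2)^{-N_\gamma}\le2^N\,(1+8\Lambda^2/\gamma^2)^q. \tag{16}$$

For (1), take $\gamma=\frac14$. Then (16) gives $3N_\gamma\le N+2q\log_2(12\Lambda)$, while $N_\gamma\ge N-4\sum_jE_j$.

If (2) failed, we would have $N_\gamma=2q$ for $\gamma=1/(12\Lambda)$. Then (16) would give $1\le16\gamma^2(\gamma^2+8\Lambda^2)<1$. □

Fix $\varepsilon\in(0,\frac12]$, and let $I$ be the set of null steps $i$ with $G_i\ge\varepsilon$. By Lemma 2.1, $I$ is an initial segment of the iterations. Put $L=\ln\big(nM^2/(\tau\varepsilon)\big)$. All the constants implied by $O(\cdot)$ in the rest of this section are absolute.

**Proposition 3.5.** *A run of consecutive centering indices in $I$ has length $O(n(n+L))$.*

**Proof.** We may assume that the run has more than $2n$ indices. Put $\delta=\tau^2\varepsilon^2/(32M^2)$. For each of its first $2n$ indices $j$, let $w_j=(y^j,1)$, and let $u_j$ be the coefficient vector of the affine function $(l^{j+1}-l^j)/\delta$. By (2) and (4),
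$$(l^{j+1}-l^j)(y^j)\ge m_{j+1}-m_j\ge\delta .$$
By Lemma 3.1, Lemma 3.4 applies with $q=n$ and $\Lambda=3M/\delta$. So there are $j<k$ among these indices with
$$|(l^{j+1}-l^j)(y^k)|\ge\frac{\delta^2}{36M\sqrt{2n}} .$$

By (11), $F^{k-1}-l^{h+1}\ge\frac14(F^{k-1}-l^h)$ for $j\le h<k$. Thus $(F^{k-1}-l^j)(y^k)$ and $(F^{k-1}-l^{j+1})(y^k)$ both lie in $[0,4^{k-j}e_k]$. It follows that
$$e_k\ge\frac{16^{-n}\delta^2}{36M\sqrt{2n}} .$$
By (12), $\theta_k\ge\exp(-O(n+L))$, and from then on $\theta_i$ grows by a factor at least $1+\beta$ at each index of the run.

On the other hand, the triple $(0,1,I/(2M))$ belongs to every $\mathcal E(F^i)$, where $I$ is here the identity matrix. Since $l^i(0)\ge-\frac12$, this gives $\theta_i\le3M$. Hence the run has at most $2n+O((n+L)/\beta)$ indices. □

**Proposition 3.6.** *The set $I$ contains $O(n^{5/2}L/\tau)$ restarts.*

**Proof.** If (9) holds, then $G_{i+1}\le(1-\eta)G_i$. This happens at most $1+L/\eta=O(n^{3/2}L/\tau)$ times in $I$.

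It remains to count the indices at which (10) holds. Let $i$ be such an index, and put $t_k=F^{k-1}(y^k)$. Then $t_k+\psi(y^k)=m_k+e_k$ and $e_k\le16\eta G_k$. Since also $t_k\ge c^0(y^k)$, we have $-1\le t_k\le0$. By (3),
$$c^i(y^i)-t_i\ge\tau G_i/2 .$$
For $k>i$ in $I$, evaluating (10) at $y^k$ gives $\beta c^i(y^k)+(1-\beta)t_k+\psi(y^k)\ge m_i$. Therefore

$$0\le t_k-c^i(y^k)\le\frac{G_i-G_k+e_k}{\beta}\le\frac{G_i}\beta\Big(\ln\frac{G_i}{G_k}+16\eta\Big). \tag{17}$$

Let $i_1<\dots<i_N$ be any finite collection of these indices. To $i=i_j$ we associate the vector $w_j=(y^i,t_i,1)$ and the coefficient vector $u_j$ of the affine function
$$(y,t)\mapsto\frac{2\,(c^i(y)-t)}{\tau G_i}.$$
Because $|c^i(0)|\le1+M$, Lemma 3.4 applies with $q=n+1$ and $\Lambda=8M/(\tau\varepsilon)$.

Put $\ell_h=\ln(G_{i_h}/G_{i_{h+1}})$ for $h<N$, so that $\sum_h\ell_h\le L$. By (17),
$$|\langle u_j,w_k\rangle|\le\frac2{\tau\beta}\Big(16\eta+\sum_{h=j}^{k-1}\ell_h\Big)\qquad\text{for }k>j .$$
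The triangle inequality for the weighted norm defining $E_j$, together with $\sqrt{2q}\le2\sqrt n$, gives
$$E_j\le\frac{4\sqrt n}{\tau\beta}\Big(16\eta+\sum_{h\ge j}\zeta^{(h-j)/2}\ell_h\Big).$$
Since $(1-\sqrt\zeta)^{-1}\le4q$, summing over $j$ yields
$$6\sum_jE_j\le\frac{384}{800}\,N+\frac{96\,q\sqrt n}{\tau\beta}\,L .$$
Lemma 3.4(1) now gives $N=O(n^{5/2}L/\tau)$. □

We return to the original variables.

**Theorem 3.7.** *Let $f:\mathbb R^p\to\mathbb R$ be convex, let $\varphi$ satisfy* (i) *and* (ii)*, and let the models be chosen by the Model Selection Rule. Then* (A1)–(A3) *hold, and each model has at most three affine pieces.*

*Consider the iterations made from a center $x$ with stepsize $\lambda$, and let $M$ bound the norms of the subgradients returned at $x$ and at the trial points. Let $\varepsilon>0$ be such that $\kappa=\lambda M^2/(\nu\varepsilon)\ge2$. Then the number of null steps with $G_i\ge\varepsilon$ is at most*

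$$\frac{C}{1-\sigma}\,p^{7/2}L\,(p+L),\qquad L=\ln\frac{(p+1)\kappa}{1-\sigma}, \tag{18}$$

*where $C$ is an absolute constant. If $\Delta>0$, then* (18) *with $\varepsilon=\Delta$ bounds the total number of null steps made from $x$.*

**Proof.** The change of variables preserves the descent test and the number $\kappa$. If $\varepsilon>\frac12$ after this change, there is nothing to count. Otherwise the restarts divide $I$ into runs of centering indices, and (18) follows from Propositions 3.5 and 3.6. Finally, $G_i\ge\Delta$ for all $i$. Also $\Delta\le\lambda M^2/(2\nu)$ by Lemma 3.1, so the choice $\varepsilon=\Delta$ is allowed. □

Since (A1) and (A2) hold, the convergence theorem [14, Theorem 3.5] applies to these models under its own hypotheses. We can also bound the total number of oracle calls. The kernels of [14] are

$$\varphi(t)=\mu h(t)+\tfrac\nu2(t-1)^2,\qquad h''(1)(1-1/t)\le h'(t)\le h''(1)(t-1), \tag{19}$$

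where $\mu>0$ and $h$ is convex with $h(1)=0$.

**Corollary 3.8.** *Let $\varphi$ satisfy* (i)*,* (ii) *and* (19)*, and let $\lambda_k=\lambda$ for all $k$. Suppose that $f$ is $M$-Lipschitz and that* (P) *has a nonempty solution set $X^*$, with optimal value $f^*$. Let $0<\varepsilon<f(x^0)-f^*$, and let $B\ge1$ be such that*
$$\varphi''(1)\operatorname{dist}(x,X^*)^2\le B\lambda\,(f(x)-f^*)$$
*whenever $x>0$ and $f^*+\varepsilon\le f(x)\le f(x^0)$.*

*Then the algorithm with the Model Selection Rule finds a center with $f(x^k)\le f^*+\varepsilon$ within*
$$O\Big(\frac{B}{\sigma(1-\sigma)}\,p^{7/2}L(p+L)\Big(1+\ln\frac{f(x^0)-f^*}{\varepsilon}\Big)\Big)$$
*oracle calls, where $L$ is given by* (18) *with $\kappa=4B\lambda M^2/(\nu\varepsilon)$.*

**Proof.** Integrating (19) gives $\varphi(t)\le\varphi''(1)(t-1)^2$ for $t\ge\frac12$. Let $\delta_k=f(x^k)-f^*>\varepsilon$, and let $x^*$ be the projection of $x^k$ onto $X^*$. The point $y=x^k+(x^*-x^k)/(2B)$ satisfies $y\ge x^k/2$. Using it in (1), we get
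$$\Delta\ge\frac{\delta_k}{2B}-\frac{\delta_k}{4B}=\frac{\delta_k}{4B}.$$
A serious step decreases $f$ by at least $\sigma\Delta$, so $\delta_{k+1}\le(1-\sigma/(4B))\,\delta_k$. At each center, Theorem 3.7 applies with $\varepsilon/(4B)$ in place of $\varepsilon$. □

If $f$ has quadratic growth on $\mathbb R^p_+$, then $B$ can be chosen independently of $\varepsilon$. If the initial level set lies within distance $D_0$ of $X^*$, one can take $\lambda=\varphi''(1)D_0^2/\varepsilon$ and $B=1$. In both cases the total is $O(\ln^3(1/\varepsilon))$, with a factor polynomial in $p$.

## 4. A Lower Bound for All Choices of the Models

We now show that the square of the logarithm cannot be removed. The example has about $\ln\kappa$ stages. Each stage begins with a cut that forces the next trial point. Steep cuts then hold the method near that point for about $p\ln\kappa$ steps.

**Theorem 4.1.** *Let $p\ge3$ and $K\ge2$ be integers, let $\varphi$ satisfy* (i) *and* (ii)*, and let $x^0>0$ and $\lambda_0>0$ be given. There are an $M$-Lipschitz convex function $f$, for which* (P) *has a solution, and an exact oracle for $f$ with the following properties.*

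*(1) At $x^0$ we have $\Delta>0$, and the number $\kappa$ in* (1) *satisfies*
$$\kappa\le\frac{\varphi''(1)}{\nu}\,p^2e^{13K+40}.$$

*(2) For every $\sigma\in(0,1)$ and every sequence of models satisfying* (A2) *and* (A3)*, all the steps $1\le i\le(p-2)K(K-1)/50$ are null, and $f(y^i)>f(x^0)$ at each of them.*

**Proof.** Put $J=p-2$ and
$$\alpha=\frac1{20\sqrt J},\qquad \rho=\frac{\alpha\,16^{-K}}{1000},\qquad \Gamma=\frac{10}\rho,\qquad r_1=\frac{\rho}{9\sqrt J},\qquad r_0=\frac{e^{-K}r_1}{10}.$$

Move the origin to $x^0$. Measure lengths in units of $h$ and values in units of $\varphi''(1)h^2/\lambda_0$. Then $\psi$ is a sum of functions $\psi_j$ of one variable, with
$$\psi_j(0)=\psi_j'(0)=0,\qquad \psi_j''(s)=\varphi''(1+hs/x_j^0)/\varphi''(1).$$
We fix $h>0$ so small that

$$0.999\le\psi_j''\le1.001\qquad\text{on }[-2\Gamma,2\Gamma]. \tag{21}$$

In these units, $\kappa=(\varphi''(1)/\nu)M^2/\Delta$.

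**a.** *The function.* Write $y=(u,v,w)\in\mathbb R\times\mathbb R\times\mathbb R^J$, and let $\mathbf 1$ be the vector of ones in $\mathbb R^J$. Put $u_k=(-1/4)^k$ and $z^k=(u_k,\,2\rho,\,\alpha u_k^2\mathbf 1)$. Define

$$b^0(y)=-\Gamma v,\qquad b^1(y)=\Gamma(v-4\rho)-2u-2\alpha\sum_jw_j,$$

$$a^k(y)=-\langle\nabla\psi(z^k),y\rangle-2u_k^2\qquad(1\le k\le K),$$

$$\chi_{kj}(y)=w_j-\alpha(2u_ku-u_k^2)\qquad(1\le k<K,\ 1\le j\le J),$$

$$W_r(s)=4r_1\Big(\frac2r-\frac s{r^2}\Big)\qquad(r_0\le r\le r_1).$$

We call the affine functions $W_r\circ\chi_{kj}$ the *walls of stage $k$*, and $r$ the parameter of the wall. Let $f$ be the maximum of $b^0$, $b^1$, the $a^k$, all the walls, and the constant $-4$. The oracle returns one of these affine functions that attains the maximum.

Note that $z^k$ minimizes $a^k+\psi$. The functions $W_r$ are strictly decreasing and have two properties.

- (W1) If $s\ge3r$, then $W_r(s)\le-4$.
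- (W2) If $s\le r_1$, then $\max_rW_r(s)\ge4$, and the maximum is attained only at $r=\max\{s,r_0\}$.

At a point with $u=0$ and $w=0$, we have $\chi_{kj}=\alpha u_k^2\ge3r_1$, so all the walls are at most $-4$. Hence $f(0)=0$ and $c^0=b^0$. Evaluating $f+\psi$ at $(0,2\rho,0)$ gives
$$\Delta\ge2u_K^2-3\rho^2\ge16^{-K}.$$
All the slopes have norm at most
$$M=8r_1/r_0^2=1.44\cdot10^8\,J\,(16e^2)^K.$$
These two estimates give assertion (1).

Every nonconstant piece decreases, at a rate bounded away from zero, along the nonnegative direction $(0,\alpha/\Gamma,\mathbf 1)$. So $f$ attains its minimum $-4$ at a feasible point.

**b.** *The function near $z^k$.* For $1\le k<K$, let $B_k$ be the closed ball with center $z^k$ and radius $\rho$. For $y\in B_k$ and $1\le j\le K$, we claim that

$$|\langle\nabla\psi(z^j),y\rangle-u_ju_k|\le|u_ju_k|/100. \tag{22}$$

Indeed, by (21), the coordinate $u$ contributes $u_ju_k$ with a relative error below $0.002$. The coordinate $v$ contributes at most $7\rho^2$. The block $w$ contributes at most $1.001\,(u_j^2/20)(u_k^2/20+\rho)$. Each of the last two quantities is below $0.001\,|u_ju_k|$.

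With $\xi=u_j/u_k$, inequality (22) says that $a^j(y)/u_k^2$ is within $|\xi|/100$ of $-\xi-2\xi^2$. Thus this ratio lies in the following ranges:

| Index | Range of $a^j(y)/u_k^2$ |
|---|---|
| $j<k$ | at most $-27$ |
| $j=k$ | $[-3.01,\,-2.99]$ |
| $j=k+1$ | $[0.12,\,0.13]$ |
| $j>k+1$ | at most $0.07$ |

On $B_k$ we have $\rho\le v\le3\rho$, so that $b^0,b^1\le-4$. For $k'\ne k$ we have
$$\chi_{k'j}(y)\ge\alpha(u_k-u_{k'})^2-2\rho\ge9\alpha\,16^{-K}-2\rho\ge3r_1,$$
so the walls of the other stages are at most $-4$. We have obtained two facts about $B_k$.

- (F1) The function $a^k$ is at least $-4$. It dominates $b^0$, $b^1$, the $a^j$ with $j<k$, and the walls of the other stages.
- (F2) We have $f\ge a^{k+1}>0$ and $a^{k+1}<1$. The oracle returns either $a^{k+1}$ or a wall of stage $k$.

Any step with $f(y^i)>0$ is null, because the predicted decrease $G_i+\psi(y^i)$ is nonnegative.

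**c.** *The first steps.* Suppose that only $b^0$ and $b^1$ have been returned so far. By (A3), the slope of $l^i$ lies between their slopes. So, for some $\vartheta\in[0,1]$,
$$\nabla\psi(y^i)=\big(2\vartheta,\ (1-2\vartheta)\Gamma,\ 2\vartheta\alpha\mathbf 1\big).$$
By (21), each coordinate of $y^i$ equals the corresponding coordinate of this vector up to a relative error of $0.002$. In particular $u\ge0$ and $w_j\ge0.99\,\alpha u$. Hence $\chi_{kj}(y^i)\ge\alpha u_k^2$, and all the walls are at most $-4$.

If $|v|\ge1$, then $\max\{b^0,b^1\}\ge\Gamma|v|-45$, whereas $a^j\le|v|+3$ for all $j$.

If $|v|<1$, then $|1-2\vartheta|\le10^{-5}$, so $|u-1|\le0.003$ and $\|w\|\le0.051$. The three errors in (22), taken with $k=0$, are then below $0.005|u_j|$, $0.001|u_j|$ and $0.001|u_j|$. So (22) holds with $k=0$, and $a^1$ is positive and exceeds the other $a^j$.

In both cases $f(y^i)>0$, and the oracle returns $b^0$, $b^1$ or $a^1$.

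**d.** *The stages.* For $1\le k<K$, stage $k$ begins just after $a^k$ is first returned, and it ends with the step at which $a^{k+1}$ is returned. Assume inductively that the cuts known at its beginning are among $b^0,b^1,a^1,\dots,a^k$ and the walls of earlier stages. By step c, this holds for $k=1$.

By (A2) and Lemma 2.1, throughout the stage

$$m_i\ge\min(a^k+\psi)=a^k(z^k)+\psi(z^k). \tag{23}$$

Consider a step $i$ of the stage, and suppose that all the earlier steps of the stage returned walls of stage $k$. Let $\mathbf r\in\mathbb R^J$ be the vector whose $j$th coordinate is the largest of $r_0$ and the parameters of the walls $W_r\circ\chi_{kj}$ returned so far. Then $9\|\mathbf r\|\le\rho$.

The point $\bar y=z^k+(0,0,3\mathbf r)$ lies in $B_k$. By (W1) and (F1), $F^{i-1}(\bar y)=a^k(\bar y)$. So (2) and (A3) give
$$m_i+D(\bar y,y^i)\le a^k(\bar y)+\psi(\bar y)=a^k(z^k)+\psi(z^k)+D(\bar y,z^k).$$
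With (23) and (21), this yields
$$D(\bar y,y^i)\le D(\bar y,z^k)\le0.501\,\|3\mathbf r\|^2 .$$

The function $D(\bar y,\cdot)$ is nondecreasing along rays issuing from $\bar y$, because
$$\frac d{dt}D(\bar y,\bar y+te)=t\,\langle\nabla^2\psi(\bar y+te)\,e,e\rangle .$$
By (21), it is at least $0.499\,\|6\mathbf r\|^2$ at distance $6\|\mathbf r\|$ from $\bar y$. Consequently

$$\|y^i-z^k\|\le9\|\mathbf r\|\le\rho. \tag{24}$$

Thus $y^i\in B_k$. By (F2), $f(y^i)>0$, and the oracle returns $a^{k+1}$ or a wall of stage $k$. This establishes the inductive assumptions for the next step and for the next stage.

**e.** *The length of a stage.* The affine function $J^{-1}\sum_j\chi_{kj}$ vanishes at $z^k$, and its gradient has norm at most $1.01/\sqrt J$. By (24),
$$\min_j\chi_{kj}(y^i)\le\bar r,\qquad\text{where }\ \bar r=10\|\mathbf r\|/\sqrt J .$$
If $\bar r\le r_1$, then (W2) and (F2) show that the oracle returns a wall whose parameter is at most $\bar r$. In that case $\|\mathbf r\|^2$ is multiplied by at most $1+100/J$.

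At the beginning of the stage, $\bar r=e^{-K}r_1$. After $N$ steps, $\bar r\le e^{-K+50N/J}r_1$. So the stage contains more than $JK/50$ steps. There are $K-1$ stages, and if one of them, or the initial phase of step c, never ends, then all the later steps are null as well. This proves assertion (2). □

The function just constructed does not depend on the models, so Theorem 4.1 also applies to randomized choices.

Fix $\varphi$ and $\sigma$. For a choice of models satisfying (A2) and (A3), consider the largest number of null steps made from $x^0$. The supremum is taken over all $x^0$, all $\lambda_0$, all $M$-Lipschitz convex functions on $\mathbb R^p$ with $\Delta>0$ and $\lambda_0M^2\le\kappa\nu\Delta$, and all exact oracles. Let $N^*(p,\kappa)$ be the infimum of this quantity over the choices of models.

**Corollary 4.2.** *There are absolute constants $c,C>0$, and a constant $C_0$ depending only on $\varphi''(1)/\nu$, such that for $p\ge3$ and $\kappa\ge C_0p^4$,*

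$$c\,p\ln^2\kappa\ \le\ N^*(p,\kappa)\ \le\ \frac C{1-\sigma}\,p^{7/2}L(p+L),\qquad L=\ln\frac{(p+1)\kappa}{1-\sigma}.$$

*In particular, for fixed $p\ge3$, the order of $N^*(p,\kappa)$ as $\kappa\to\infty$ is exactly $\ln^2\kappa$.*

**Proof.** The upper bound is Theorem 3.7. For the lower bound, take $C_0=e^{200}(\varphi''(1)/\nu)^2$, and let $K$ be the largest integer for which the bound in Theorem 4.1(1) does not exceed $\kappa$. Then $K-1\ge(\ln\kappa)/26$. □

These results count oracle calls only. The Model Selection Rule stores all the cuts obtained at the current center. It also assumes exact solutions of auxiliary convex programs with $O(p^2)$ variables, and its constants are large. We make no claim about its arithmetic cost or practical efficiency.

The coefficient of $\ln^2\kappa$ lies between the orders $p$ and $p^{7/2}$, and we do not know its exact order. The lower bound does not cover $p\le2$, nor methods that change the stepsize during null steps.
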